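# Error Propagation in the Inexact Golden Ratio Primal-Dual Algorithm: Exact Stability Threshold, Amplification Factor and Hölder Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The inexact golden ratio primal-dual algorithm converges when its subproblem errors are summable. We ask how far its iterates can be from those of the exact algorithm. We treat finite-dimensional convex-concave problems with bilinear coupling and a saddle point, with fixed parameters in the standard range $1<\phi\le(1+\sqrt5)/2$, $\tau\sigma\|A\|^2<\phi$. The answer is decided by one explicit inequality between these parameters and the two strong convexity moduli. If it holds, a total error $E$ moves the iterates by $O(E)$. If it fails, errors can grow geometrically, and we compute the exact worst-case factor. For starting points within unit distance of a saddle point, the worst-case deviation over all iterations then has exact order $E^\alpha$, with an explicit $\alpha<1$, when both moduli are positive. Its order is $1/\log(1/E)$ when just one is positive, and $1/\sqrt{\log(1/E)}$ when both vanish. In the last two cases, the worst-case distance between the two limits has the same order.

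**Keywords:** Convex Optimization, Inexact Primal-Dual Algorithm, Golden Ratio, Error Propagation, Nonexpansive Operator.

## 1. Introduction

We consider the saddle point problem

$$\min_{x\in X}\max_{y\in Y}\ L(x,y)=f(x)+\langle Ax,y\rangle-g(y),\tag{1}$$

where $X,Y$ are Euclidean spaces, $A$ is linear, and $f,g$ are proper closed convex functions. Its saddle points $(\bar x,\bar y)$ are characterized by $-A^*\bar y\in\partial f(\bar x)$ and $A\bar x\in\partial g(\bar y)$.

A standard method for (1) is the primal-dual algorithm (PDA) of Chambolle and Pock (2011). With unit extrapolation and $\tau\sigma\|A\|^2<1$, it is a proximal point method in a suitable metric (He and Yuan, 2012). Its iteration map is therefore nonexpansive, and an inexact run with total error $E$ stays within $O(E)$ of the exact run forever.

In 2021, Chang and Yang (2021) replaced extrapolation by the convex combination of Malitsky (2020). The resulting golden ratio primal-dual algorithm (GRPDA) is

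$$z_k=\tfrac{\phi-1}{\phi}x_{k-1}+\tfrac1\phi z_{k-1},\quad x_k=\operatorname{Prox}_{\tau f}(z_k-\tau A^*y_{k-1}),\quad y_k=\operatorname{Prox}_{\sigma g}(y_{k-1}+\sigma Ax_k).$$

It converges when $1<\phi\le\varphi:=(1+\sqrt5)/2$ and $\tau\sigma\|A\|^2<\phi$. Chang et al. (2022) proved linear convergence of a linesearch version when $f$ and $g$ are strongly convex. Following work on inexact PDA such as Rasch and Chambolle (2020), Fang et al. (2024) and Liu et al. (2025) allowed summable errors in GRPDA and obtained convergence results and $O(1/N)$ ergodic rates.

These results compare a run with a saddle point. Liu et al. (2025) also use their method, Ia-GRPDA, as a cheaper substitute for GRPDA, which raises a different question: *does the inexact run stay close to the run it replaces?*

We determine the worst case throughout the above parameter range. Let $\mu_f,\mu_g\ge0$ be the strong convexity moduli. We give an explicit number $r_*\ge1$ such that errors grow at most like $r_*^k$, and we show that this growth is attained when $r_*>1$. For starting points within unit distance of a saddle point, the largest deviation between the runs has the following exact order as $E\to0$.

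| Case | Worst-case deviation |
|---|---|
| $r_*=1$ | $E$ |
| $r_*>1$, both moduli positive | $E^\alpha$, with $\alpha\in(0,1)$ explicit |
| $r_*>1$, exactly one modulus positive | $1/\log(1/E)$ |
| both moduli zero (then $r_*>1$) | $1/\sqrt{\log(1/E)}$ |

The threshold is asymmetric. If $\mu_g=0$, then $r_*=1$ exactly when $\sigma\|A\|^2\le2\mu_f$. If $\mu_f=0$, then $r_*=1$ exactly when

$$\tau\|A\|^2\le2\mu_g\,\frac{\phi(\phi+1)}{(\phi-1)^2}.$$

At $\phi=\varphi$ the last fraction is $\varphi^5\approx11.09$. Thus curvature is about eleven times more effective in the block that is not averaged.

The closest earlier result we know is that of Attia and Koren (2021). They proved exponential instability of Nesterov's method by placing curvature along a trajectory, and our examples share that idea. Chang and Yang (2021) take an averaged-operator approach to two special choices of $g$, which we do not use. Our energy identity rearranges their general convergence proof. We also use the available storage of Willems (1972), multipliers in the style of Zames and Falb (1968) and Lessard et al. (2016), and convex interpolation by affine pieces as in Taylor et al. (2017).

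## 2. Preliminaries

We work in variables with unit step sizes. Section 3.1 gives the change of variables.

**Assumption 2.1** Throughout, $1<\phi\le\varphi$, $0<s<\phi$ and $\mu,\nu\ge0$ are fixed, and $\rho=1/\phi$.

The letters $c,C$ denote positive constants depending only on $\phi,s,\mu,\nu$. We write $a\asymp b$ for $cb\le a\le Cb$.

**Definition 2.1** Let $K:X\to Y$ be linear with $\|K\|^2\le s$. A *trajectory* is a family of sequences satisfying

$$z_{k+1}=(1-\rho)x_k+\rho z_k,\qquad u_k=-e_k-K^*y_{k-1}+d_k^x,\qquad v_k=-h_k+Kx_k+d_k^y,\tag{2}$$

where $e_k=x_k-z_k$ and $h_k=y_k-y_{k-1}$. Its *state* is $w_k=(z_{k+1},y_k)$, its *errors* are $d_k=(d_k^x,d_k^y)$, and its *total error* is $\sum_{k\ge1}\|d_k\|$. We impose (2) either for $k\ge1$, given $w_0$, or for all $k\in\mathbb Z$. In the latter case, the trajectory is *causal* if all sequences vanish for $k\le0$.

We will often use

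$$x_k=z_{k+1}+\rho e_k,\qquad x_k-x_{k-1}=e_k-\rho e_{k-1},\qquad w_k-w_{k-1}=((1-\rho)e_k,h_k).\tag{3}$$

**Lemma 2.1** Take a trajectory on $k\ge1$ and vectors $x^\circ,y^\circ,u^\circ,v^\circ$. Give $(x_k,y_k,u_k,v_k)$ these constant values for $k\le0$, put $z_k=x^\circ$ for $k\le1$, and recompute the remaining $z_k$ and all $d_k$ from (2). Then $d_k=(u^\circ+K^*y^\circ,\,v^\circ-Kx^\circ)$ for $k\le0$. The norms of the changes in $w_k,e_k,h_k,d_k$, summed over $k\ge1$, are at most $C\|w_0-(x^\circ,y^\circ)\|$.

*Proof.* For $k\ge1$, the vector $z_k$ changes by $\rho^{k-1}(x^\circ-z_1)$. The vector $y_0$ enters only the first step. ∎

**Lemma 2.2** Suppose that a causal trajectory satisfies

$$J_n:=\sum_{k\le n}\big[\langle2u_k-u_{k-1},x_k\rangle+\langle v_k,y_k\rangle\big]\ge0\quad\text{for all }n.$$

Then, with $E_n=\sum_{k\le n}\|d_k\|$,

$$\|x_n\|^2+\|w_n\|^2+J_n+\sum_{k\le n}(\|e_k\|^2+\|h_k\|^2)\le CE_n^2.$$

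*Proof.* Apart from error terms, the $k$th summand of $J_n$ is

$$-\langle2e_k-e_{k-1},x_k\rangle-\langle h_k,y_k\rangle+\langle Kx_k,h_k-h_{k-1}\rangle.$$

Use (3) and the identities

$$2\langle e_k,x_k\rangle=\frac{\|z_{k+1}\|^2-\|z_k\|^2}{1-\rho}+(1+\rho)\|e_k\|^2=\phi\|x_k\|^2-\phi\|z_{k+1}\|^2+\rho\|e_k\|^2.$$

The expression becomes $-\frac12(U_k-U_{k-1}+W_k)$, where

$$\begin{aligned}
U_k&=\tfrac{\phi(2-\phi)}{\phi-1}\|z_{k+1}\|^2+\rho\|e_k\|^2+\|y_k\|^2+\big[\phi\|x_k\|^2-2\langle Kx_k,h_k\rangle+\|h_k\|^2\big],\\
W_k&=(1+\rho-\phi)\|e_k\|^2+\rho\|e_{k-1}\|^2+\big[\phi\|x_k-x_{k-1}\|^2+2\langle K(x_k-x_{k-1}),h_{k-1}\rangle+\|h_{k-1}\|^2\big].
\end{aligned}$$

Both brackets are positive definite because $s<\phi$, and $1+\rho\ge\phi$ because $\phi\le\varphi$. Summation gives

$$2J_n+U_n+\sum_{k\le n}W_k=2\sum_{k\le n}\big[\langle2d_k^x-d_{k-1}^x,x_k\rangle+\langle d_k^y,y_k\rangle\big]\le CE_n\max_{k\le n}\sqrt{U_k}.$$

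Hence $\max_{k\le n}U_k\le CE_n^2$, and the claim follows. ∎

**Definition 2.2** For $r\ge1$, put

$$a_0=(r-\rho)\big(r-1+\mu(r-\rho)\big),\qquad a_1=r(1+\rho+2\rho\mu),\qquad b_0=r(1+\nu)-1,$$

$$\Gamma(r)=2a_0+2a_1b_0+4\sqrt{a_0b_0(a_1-s\rho r)}-s(r-\rho)^2.$$

Define

$$r_*=\min\{r\ge1:\Gamma(r)\ge0\},\qquad\vartheta=\max\Big\{\frac{1+\rho\mu}{1+\mu},\ \frac1{1+\nu}\Big\},$$

$$\gamma_N=\begin{cases}\vartheta^N&\text{if }\mu,\nu>0,\\ N^{-1}&\text{if exactly one of }\mu,\nu\text{ is positive},\\ N^{-1/2}&\text{if }\mu=\nu=0.\end{cases}$$

Here $a_1>s\rho r$ since $s\rho<1$. The minimum exists because $\Gamma$ is continuous and, as $s<2$, tends to $+\infty$.

**Lemma 2.3** Let $\mathsf a(\lambda)=\mu+\frac{\lambda-1}{\lambda-\rho}$ and $\mathsf b(\lambda)=\nu+1-\lambda^{-1}$. For $\lambda=r_*e^{\mathrm i\omega}$, both have nonnegative real parts, and

$$2r_*\operatorname{Re}\mathsf a(\lambda)\operatorname{Re}\mathsf b(\lambda)\ge s(1-\cos\omega).\tag{4}$$

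If $r_*>1$, there are $\lambda,F,G\in\mathbb C$ with $|\lambda|=r_*$, $\operatorname{Re}F=\mu$, $\operatorname{Re}G=\nu$ and

$$\Big(F+\frac{\lambda-1}{\lambda-\rho}\Big)\Big(G+1-\frac1\lambda\Big)=-\frac s\lambda.\tag{5}$$

*Proof.* Put $r=r_*$ and $t=1-\cos\omega$. Then

$$\operatorname{Re}\mathsf a=\frac{a_0+a_1t}{(r-\rho)^2+2\rho rt}\ge0,\qquad r\operatorname{Re}\mathsf b=b_0+t\ge0.$$

Thus (4) asserts nonnegativity of the quadratic

$$2(a_0+a_1t)(b_0+t)-st\big((r-\rho)^2+2\rho rt\big)=2\Big(t\sqrt{a_1-s\rho r}-\sqrt{a_0b_0}\Big)^2+\Gamma(r)t,$$

and this holds because $\Gamma(r)\ge0$.

If $r>1$, then $\Gamma(r)=0$ and $a_0b_0>0$, so the quadratic has a positive root. For $t\ge1$ we have $a_0+a_1t\ge(r-\rho)^2+2\rho rt$ and $2(b_0+t)>st$. The root therefore lies in $(0,1)$, and equality holds in (4) for some $\omega\in(0,\pi/2)$.

Choose the imaginary parts of $F,G$ so that both factors in (5) have argument $(\pi-\omega)/2$. Their product has argument $\pi-\omega$ and modulus $\operatorname{Re}\mathsf a\operatorname{Re}\mathsf b/\sin^2(\omega/2)=s/r$. ∎

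## 3. Algorithm and stability properties

### 3.1. Inexact GRPDA and its worst-case deviation

We state the method of Liu et al. (2025) through the residuals of its two subproblems, which we take to be centered at $z_k$ and $y_{k-1}$, as in GRPDA.

**Algorithm 1** (Ia-GRPDA)

**Step 1.** Choose $x_0=z_0$, $y_0$, numbers $\tau,\sigma,\beta_1,\beta_2>0$, matrices $S,T\succ0$, and nonnegative summable sequences $\epsilon_k,\varsigma_k$. Set $k=1$.

**Step 2.** Put $z_k=(1-\rho)x_{k-1}+\rho z_{k-1}$. Find $x_k$ and $d_{1,k}$ with

$$d_{1,k}\in\partial f(x_k)+A^*y_{k-1}+\tau^{-1}S(x_k-z_k),\qquad\|d_{1,k}\|\le\epsilon_k/\max\{\beta_1,\|x_k\|\}.$$

**Step 3.** Find $y_k$ and $d_{2,k}$ with

$$d_{2,k}\in\partial g(y_k)-Ax_k+\sigma^{-1}T(y_k-y_{k-1}),\qquad\|d_{2,k}\|\le\varsigma_k/\max\{\beta_2,\|y_k\|\}.$$

Increase $k$ and return to Step 2.

Pass to the variables $(S/\tau)^{1/2}x$ and $(T/\sigma)^{1/2}y$, keeping the old names. The algorithm becomes (2) with $K=\sqrt{\tau\sigma}\,T^{-1/2}AS^{-1/2}$ and

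$$u_k\in\partial f(x_k),\qquad v_k\in\partial g(y_k).$$

We call such a trajectory an *orbit*, and an *exact orbit* if $d=0$. The total error is at most a fixed multiple of $\sum(\epsilon_k+\varsigma_k)$. An exact orbit is determined by $w_0$ through a map $w_k=\mathcal Tw_{k-1}$. Since proximal maps are nonexpansive, every orbit satisfies

$$\|w_k-\mathcal Tw_{k-1}\|\le C\|d_k\|.\tag{6}$$

Let $\mathcal P$ be the class of problems, in all finite dimensions, that have a saddle point and for which $\|K\|^2\le s$ and the functions $f-\frac\mu2\|\cdot\|^2$, $g-\frac\nu2\|\cdot\|^2$ are convex. For $S=T=I$, the parameters correspond to

$$s=\tau\sigma\|A\|^2,\qquad\mu=\tau\mu_f,\qquad\nu=\sigma\mu_g.$$

Take a problem in $\mathcal P$ and an initial state within distance $1$ of a saddle point. Let $w_k$ be the exact orbit from that state, and let $\tilde w_k$ be an orbit from the same state with total error at most $E$. With outer suprema over all these choices, define

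$$\Omega(E)=\sup\ \sup_k\|\tilde w_k-w_k\|,\qquad\Omega_\infty(E)=\sup\big\|\lim_k\tilde w_k-\lim_kw_k\big\|.$$

The limits exist by Lemma 3.2. By the first equation in (2), using the iterates $(x_k,y_k)$ in place of the states changes $\Omega$ by at most a constant factor.

### 3.2. Stability properties

All problems in this subsection belong to $\mathcal P$.

**Lemma 3.1** There is a norm $\mathcal N$, depending only on $K$ and the parameters, such that $\mathcal N(w)\asymp\|w\|$ and $\mathcal N(\mathcal Tw-\mathcal T\tilde w)\le r_*\mathcal N(w-\tilde w)$.

*Proof.* Write $r=r_*$. Given $w_0$ and any finitely supported sequence $(x_k,y_k)_{k\ge1}$, define $z,u,v$ by (2) with $d=0$. Put

$$\Pi_k=\langle u_k-\mu x_k,x_k\rangle+r^{-1}\langle v_k-\nu y_k,y_k\rangle,\qquad V(w_0)=\sup\sum_{k\ge1}r^{-2k}\Pi_k,$$

where the supremum is over these sequences.

First let $w_0=0$, and write $\mathbf x=\sum x_k\lambda^{-k}$, $\mathbf y=\sum y_k\lambda^{-k}$. By Parseval's identity, $-\sum r^{-2k}\Pi_k$ is the mean over $|\lambda|=r$ of

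$$\operatorname{Re}\mathsf a\,\|\mathbf x\|^2+r^{-1}\operatorname{Re}\mathsf b\,\|\mathbf y\|^2+\operatorname{Re}\big[(\lambda^{-1}-r^{-1})\langle\mathbf y,K\mathbf x\rangle\big].$$

This is nonnegative by (4), since $|\lambda^{-1}-r^{-1}|^2=2r^{-2}(1-\cos\omega)$. Hence $V(0)=0$.

For any $w_0$ and $(x_1,y_1)$, optimizing over the later terms gives

$$r^2V(w_0)\ge\Pi_1+V(w_1).\tag{7}$$

From $w_0=0$ we reach every state $w_1=((1-\rho)x_1,y_1)$, so $V(w_1)\le-\Pi_1\le C\|w_1\|^2$.

For a lower bound, take $(x_1,y_1)=\delta(z_1-K^*y_0,\,y_0)$ and zeros afterwards. Then

$$\Pi_1\ge(\delta/r-C\delta^2)\big(\|z_1-K^*y_0\|^2+\|y_0\|^2\big).$$

A small constant $\delta$ yields $V(w_0)\ge c\|w_0\|^2$.

The function $V$ is a supremum of affine functions, and $V(tw)=t^2V(w)$ for real $t$. Hence $\mathcal N=\sqrt V$ is a norm. For the difference of two exact steps, strong monotonicity gives $\Pi_1\ge0$, so (7) gives the Lipschitz bound. ∎

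When a saddle point is fixed, we may translate it to the origin and absorb the resulting affine terms into $f,g$. This preserves (2), and gives $f,g\ge0$ and $f(0)=g(0)=0$. We call these the *centered variables*.

**Lemma 3.2** In centered variables, an orbit with finite total error $E$ satisfies

$$\sup_k\|w_k\|^2+\sum_{k\ge1}\big(\|e_k\|^2+\|h_k\|^2+\langle u_k,x_k\rangle+\langle v_k,y_k\rangle\big)\le C(\|w_0\|+E)^2,\tag{8}$$

and it converges to a saddle point. An exact orbit satisfies $\|w_k\|\le C\vartheta^k\|w_0\|$.

*Proof.* Attach the zero past by Lemma 2.1. Since $x_k\in\partial f^*(u_k)$ and $f^*\ge f^*(0)=0$,

$$\sum_{k\le n}\langle u_k-u_{k-1},x_k\rangle\ge f^*(u_n)\ge0.$$

Thus $J_n\ge\sum_{k\le n}(\langle u_k,x_k\rangle+\langle v_k,y_k\rangle)\ge0$, and Lemma 2.2 gives (8). As $e_k,h_k,d_k\to0$, every cluster point is a saddle point. Applying (8) to tails of the orbit, centered at one such point, proves convergence.

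For the rate, let $\chi=(1-\rho)/(\vartheta-\rho)$. Then

$$1\le\chi\le1+\mu,\qquad\chi\vartheta\ge1,\qquad\vartheta^{-1}\le1+\nu,\qquad\vartheta>\rho>\tfrac12.$$

Put $\check f=f-\frac{\chi-1}2\|\cdot\|^2$, $\check u_k=u_k-(\chi-1)x_k$ and $\check v_k=v_k-(\vartheta^{-1}-1)y_k$. Substitution shows that

$$(x_k',z_k',y_k',u_k',v_k')=\vartheta^{-k}\Big(x_k,\ \frac{z_k}\chi,\ \frac{y_k}{\vartheta\sqrt\chi},\ \frac{\check u_k}\chi,\ \frac{\check v_k}{\sqrt\chi}\Big)$$

solves (2) without errors, with $\phi'=\phi\vartheta$ and $K'=K/\sqrt\chi$. These parameters satisfy Assumption 2.1, since $s/\chi\le s\vartheta<\phi'$.

Attach the zero past again. We have $\langle v_k',y_k'\rangle\ge0$. The convex functions $\check f,\check f^*$ are nonnegative and vanish at $0$, so the Fenchel–Young inequality gives

$$\chi\langle2u_k'-u_{k-1}',x_k'\rangle\ge\vartheta^{-2k}\big[2\check f^*(\check u_k)-\vartheta\check f^*(\check u_{k-1})\big].$$

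The partial sums of the right side are nonnegative because $\vartheta^{-1}<2$. Lemma 2.2 gives $\|w_k'\|\le C\|w_0\|$, which is the stated rate. ∎

The next lemma shows that amplification stops at the scale of the current step length. For an orbit, define the Bregman distances

$$B_k^f=f(x_{k-1})-f(x_k)-\langle u_k,x_{k-1}-x_k\rangle,\qquad B_k^g=g(y_{k-1})-g(y_k)-\langle v_k,y_{k-1}-y_k\rangle.$$

**Lemma 3.3** Let $w_k$ be an exact orbit, let $m\ge1$, and put $\varrho_m=\|w_m-w_{m-1}\|$. Then

$$\sum_{k>m}(B_k^f+B_k^g)\le C\varrho_m^2.\tag{9}$$

Every orbit $\tilde w_k$ of the same problem with total error at most $E$ satisfies

$$\sup_{k\ge m}\|\tilde w_k-w_k\|\le C\Lambda,\qquad\Lambda:=\varrho_m+\|\tilde w_m-w_m\|+E.\tag{10}$$

*Proof.* Shift time $m$ to $0$, and use Lemma 2.1 to give both orbits the constant past $(x_m,y_m,u_m,v_m)$. The past error is $(K^*h_m-e_m,-h_m)$. By (3), the sum $\sum_{k\ge0}\|d_k\|$ is now at most $C\varrho_m$ for the first orbit and at most $C\Lambda$ for the second.

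*Step 1: one orbit.* For any sequence $q$ with constant past, put $\hat q_k=\sum_{j\ge1}2^{-j}(q_k-q_{k-j})$. Then

$$\hat q_k-\tfrac12\hat q_{k-1}=q_k-q_{k-1}.\tag{11}$$

Applied to an orbit, this operation gives a causal trajectory with total error at most $4\sum_{k\ge0}\|d_k\|$.

Write $f_k=f(x_k)$ and $P_k=\langle u_k,\hat x_k\rangle-\hat f_k$. This is a weighted sum of Bregman distances, and $P_k\ge\frac12B_k^f$. By (11),

$$\langle2\hat u_k-\hat u_{k-1},\hat x_k\rangle=2P_k-P_{k-1}+2\big[f_k-f_{k-1}-\langle u_{k-1},x_k-x_{k-1}\rangle\big]\ge2P_k-P_{k-1}.$$

For the dual block, put

$$Q_k=\tfrac12\sum_{i,j\ge1}2^{-i-j}\langle v_{k-i}-v_{k-j},\,y_{k-i}-y_{k-j}\rangle.$$

Expansion gives $\langle\hat v_k,\hat y_k\rangle=4Q_{k+1}-2Q_k$. Every term of $Q_{k+1}$ is nonnegative, and those with $\{i,j\}=\{1,2\}$ give $Q_{k+1}\ge\frac18B_k^g$.

Since $P_0=Q_1=0$, the new trajectory has $J_n\ge\frac14\sum_{k=1}^n(B_k^f+B_k^g)$. Lemma 2.2 and (11) yield

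$$\sum_{k\ge1}\big(B_k^f+B_k^g+\|e_k-e_{k-1}\|^2\big)\le C\Big(\sum_{k\ge0}\|d_k\|\Big)^2.\tag{12}$$

For the first orbit, this proves (9).

*Step 2: two orbits.* Write $\delta x_k=x_k-\tilde x_k$, and likewise for the other sequences. Convexity gives

$$\langle u_{k+1},x_k-\tilde x_k\rangle\ge f(x_k)-f(\tilde x_k)-B_{k+1}^f.$$

Add the same inequality with the orbits exchanged, and add $\langle\delta v_k,\delta y_k\rangle\ge0$. After substituting (2), the terms containing $K$ cancel:

$$\langle\delta e_{k+1},\delta x_k\rangle+\langle\delta h_k,\delta y_k\rangle\le B_{k+1}^f+\tilde B_{k+1}^f+\langle\delta d_{k+1}^x,\delta x_k\rangle+\langle\delta d_k^y,\delta y_k\rangle.$$

We have $2\langle\delta h_k,\delta y_k\rangle\ge\|\delta y_k\|^2-\|\delta y_{k-1}\|^2$. By (3),

$$2\langle\delta e_{k+1},\delta x_k\rangle=\frac{\|\delta z_{k+2}\|^2-\|\delta z_{k+1}\|^2}{1-\rho}+(3\rho-1)\|\delta e_{k+1}\|^2-2\rho\langle\delta e_{k+1},\delta e_{k+1}-\delta e_k\rangle.$$

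As $3\rho>1$, the last two terms together are at least $-C\|\delta e_{k+1}-\delta e_k\|^2$.

Put $M_k=\|\delta z_{k+2}\|^2/(1-\rho)+\|\delta y_k\|^2$, so that $M_{-1}=0$. Sum over $0\le k\le n$, using (12) for both orbits and $\delta x_k=(\delta z_{k+1}-\rho\delta z_k)/(1-\rho)$. We obtain

$$M_n\le C\Lambda^2+C\Lambda\max_{k\le n}\sqrt{M_k}.$$

Hence $\sup_nM_n\le C\Lambda^2$. Attaching the past changed the states by at most $C\Lambda$, so (10) follows. ∎

**Lemma 3.4** An exact orbit starting within distance $1$ of a saddle point satisfies $\min_{1\le m\le N}\varrho_m\le C\gamma_N$.

*Proof.* Use centered variables. By (3) and (8), $\sum\varrho_m^2\le C$, which settles the case $\mu=\nu=0$. The linear rate in Lemma 3.2 settles the case $\mu,\nu>0$.

Suppose that exactly one modulus is positive, and put $L_k=f(x_k)+\langle Kx_k,y_k\rangle-g(y_k)$. By (8), the sequences $f(x_k)$, $g(y_k)$, $\mu\|x_k\|^2$ and $\nu\|y_k\|^2$ have sums at most $C$. Also,

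$$\langle Kx_k,y_k\rangle=\langle v_k+h_k,y_k\rangle=\langle K^*h_k-u_k-e_k,x_k\rangle.$$

Using the first expression if $\nu>0$ and the second if $\mu>0$, we get $\sum|L_k|\le C$.

For $k\ge2$, equations (2) and (3) give

$$L_k-L_{k-1}=\|h_k\|^2-\langle e_k,e_k-\rho e_{k-1}\rangle-B_k^f+B_k^g.$$

Let $X_m=\sum_{k>m}\|e_k\|^2$ and $Y_m=\sum_{k>m}\|h_k\|^2$. Summing over $k>m$, and using (9) and Young's inequality, gives

$$|Y_m-X_m|\le\rho X_m+|L_m|+C\varrho_m^2.$$

If $\nu>0$, then (9) gives $Y_m\le C\varrho_m^2$. If $\mu>0$, it gives $\sum_{k>m}\|e_k-\rho e_{k-1}\|^2\le C\varrho_m^2$, and hence $X_m\le C\varrho_m^2$. In either case,

$$X_m+Y_m\le C(|L_m|+\varrho_m^2).$$

Summing over $m$ yields $\sum_kk\varrho_k^2\le C$, which proves the claim. ∎

**Theorem 3.1 (Amplification factor and threshold)** Let Assumption 2.1 hold.

**(a)** For every problem in $\mathcal P$, an exact orbit and an orbit with errors $d_j$ from the same initial state satisfy

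$$\|\tilde w_k-w_k\|\le C\sum_{j=1}^kr_*^{\,k-j}\|d_j\|.$$

**(b)** Suppose $r_*>1$, $N\ge2$ and $0<\varepsilon\le\gamma_Nr_*^{-N}$. There are a problem in $\mathcal P$ and two such orbits, starting within distance $1$ of a saddle point, with $\|d_1\|\le\varepsilon$, $d_j=0$ for $j\ge2$, and

$$\|\tilde w_N-w_N\|\ge c\,r_*^N\varepsilon.$$

If $\mu\nu=0$, the distance between their limits is also at least $c\,r_*^N\varepsilon$.

**(c)** The maps $\mathcal T$ of all problems in $\mathcal P$ are nonexpansive in norms uniformly equivalent to the Euclidean norm if and only if $r_*=1$, that is,

$$s\le2\mu+\frac{2\nu(1+\rho+2\rho\mu)}{(1-\rho)^2}+\frac{4\sqrt{\mu\nu(1+\rho+2\rho\mu-s\rho)}}{1-\rho}.\tag{13}$$

*Proof.* Part (a) follows from Lemma 3.1 and (6). Part (b) is proved in Section 4. Inequality (13) is $\Gamma(1)\ge0$, and Lemma 3.1 proves its sufficiency. Conversely, uniformly equivalent nonexpansive norms would bound the deviation in (b) by a fixed multiple of $\varepsilon$ for all $N$. This is impossible when $r_*>1$. ∎

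**Theorem 3.2 (Worst-case deviation)** Let Assumption 2.1 hold, and let $E>0$ be sufficiently small. If (13) holds, then $\Omega(E)\asymp E$. Otherwise,

$$\Omega(E)\asymp\begin{cases}E^\alpha,\quad\alpha=\dfrac{\log(1/\vartheta)}{\log(r_*/\vartheta)},&\text{if }\mu,\nu>0,\\[3mm] 1/\log(1/E)&\text{if exactly one of }\mu,\nu\text{ is positive},\\[1mm] 1/\sqrt{\log(1/E)}&\text{if }\mu=\nu=0.\end{cases}$$

If $\mu\nu=0$, then $\Omega_\infty(E)\asymp\Omega(E)$ on both sides of the threshold.

*Proof.* If $r_*=1$, Theorem 3.1(a) gives $\Omega(E)\le CE$. For the lower bound, take $K=0$, $f(x)=\frac\mu2x^2$, $g(y)=\frac\nu2y^2$ and $w_0=0$, and make one error of size $E$. If this error is made in a block with zero modulus, it also moves the limit by at least $cE$.

Let $r_*>1$, and let $N\ge2$ be the least integer with $\gamma_Nr_*^{-N}\le E$. For small $E$, minimality gives $E\asymp\gamma_Nr_*^{-N}$. Choose $m\le N$ by Lemma 3.4. Applying Theorem 3.1(a) up to time $m$ and (10) afterwards, we obtain

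$$\Omega(E)\le C(r_*^NE+\gamma_N)\le C\gamma_N.$$

Theorem 3.1(b) with $\varepsilon=\gamma_Nr_*^{-N}$ gives $\Omega(E)\ge c\gamma_N$, and also $\Omega_\infty(E)\ge c\gamma_N$ if $\mu\nu=0$. Finally, $\gamma_N\asymp E^\alpha$ when $\mu,\nu>0$, and $N\asymp\log(1/E)$ in the other cases. ∎

For example, $\phi=1.6$, $s=1.5$ and $\mu=\nu=0$ give $r_*\approx1.04$. When both moduli vanish, (13) fails for every $s>0$, so smaller steps do not restore the $O(E)$ bound.

## 4. Worst-case examples

We now prove Theorem 3.1(b). Write $r=r_*>1$. Equation (5) describes a growing mode for strongly monotone linear operators that need not be gradients. We realize this mode as the difference of two orbits of a convex problem. To do so, we first build an orbit along which the convexity inequalities hold with room to spare.

For a closed convex function $\psi$, say that data $p_k^*\in\partial\psi(p_k)$, $1\le k\le N$, have *margin* $\gamma$ if

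$$\psi(p_j)-\psi(p_k)-\langle p_k^*,p_j-p_k\rangle\ge\gamma^2r^{2(\max\{j,k\}-N)}\qquad(j\ne k).$$

**Lemma 4.1** Suppose the data have margin $\gamma$. Let $q_k,q_k^*$ be vectors in another Euclidean space, with norms at most $\frac12\gamma r^{k-N}$. Define

$$\ell_k(p,q)=\psi(p_k)+\langle p_k^*,p-p_k\rangle+\langle q_k^*,q-q_k\rangle,\qquad\Psi(p,q)=\max\{\psi(p),\max_k\ell_k(p,q)\}.$$

Then $(p_k^*,q_k^*)\in\partial\Psi(p_k,q_k)$, with margin $\gamma/\sqrt2$. If also $\langle q_k^*,q_k\rangle\ge0$ for all $k$, then $\partial\psi(p)\times\{0\}\subset\partial\Psi(p,0)$ for every $p$.

*Proof.* For $j\ne k$,

$$\psi(p_j)-\ell_k(p_j,q_j)\ge\tfrac12\gamma^2r^{2(\max\{j,k\}-N)}.$$

Hence $\Psi(p_j,q_j)=\psi(p_j)=\ell_j(p_j,q_j)$, and the first claim follows. Under the extra condition, $\ell_k(p,0)\le\psi(p)$. Thus $\Psi(p,0)=\psi(p)\le\Psi(p,q)$ for all $p,q$, which proves the second claim. ∎

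We apply this lemma to $f-\frac\mu2\|\cdot\|^2$ or $g-\frac\nu2\|\cdot\|^2$, and then restore the quadratic term on the enlarged space. Margins of orbits always refer to these two functions.

**Lemma 4.2** For each $N\ge2$ there are $K$ with $\|K\|^2\le s$, functions $f,g$ with $f-\frac\mu2\|\cdot\|^2$ and $g-\frac\nu2\|\cdot\|^2$ linear, and an exact orbit bounded by $C$ up to time $N$, with the following property. The iterates $p_k^\circ$ of one of the two blocks admit unit vectors $n_k$ such that

$$\langle n_k,p_k^\circ-p_j^\circ\rangle\ge c\gamma_N\qquad(1\le j<k\le N).\tag{14}$$

No saddle point is required here.

*Proof.* If $\mu,\nu>0$, take scalar variables, $K=0$, no linear terms, and $w_0=(1,1)$. One block is a geometric sequence with ratio $\vartheta$, which gives (14).

If exactly one modulus vanishes, take scalar variables, $K=0$ and $w_0=0$, and give that block a linear function of slope $1/N$. Its iterates form an arithmetic progression with spacing at least $(1-\rho)/N$.

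Now let $\mu=\nu=0$ and $f=g=0$. Put $\delta=c_1/\sqrt N$, with $c_1\le1$ a small constant, and let $n=\lceil1/\delta\rceil$. Take $X=Y=\mathbb C^n$ with real inner product $\frac1n\operatorname{Re}\sum p_l\bar q_l$. For $1\le l\le n$, set

$$\theta_l=\frac{\delta l}{(1-\rho)n},\qquad\lambda_l=\rho+(1-\rho)e^{\mathrm i\theta_l},\qquad\kappa_l=2\sqrt{1-\rho}\,\sin\frac{\theta_l}2.$$

For small $c_1$, the matrix $K=\operatorname{diag}(\kappa_l)$ satisfies $\|K\|^2\le s$. Since $(\lambda_l-1)^2+\kappa_l^2(\lambda_l-\rho)=0$, the formulas

$$x_{k,l}=\lambda_l^k,\qquad z_{k,l}=\frac{1-\rho}{\lambda_l-\rho}\lambda_l^k,\qquad y_{k,l}=\frac{\kappa_l\lambda_l}{\lambda_l-1}\lambda_l^k$$

define an exact orbit bounded by $C$.

We have $\log\lambda_l=\mathrm i\delta l/n+O(\delta^2)$. Hence, for $k\le N$, the functional

$$\mathcal L_k(p)=\frac1n\operatorname{Re}\sum_l(1-\mathrm i)\lambda_l^{-k}p_l$$

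has norm at most $C$. Let $j<k\le N$ and $a=(k-j)\delta$. Comparing a Riemann sum with its integral gives

$$\mathcal L_k(x_k-x_j)=\Phi(a)+O(\delta a),\qquad\Phi(a)=1-\frac{\sin a}a+\frac{1-\cos a}a,$$

with an implied constant independent of $c_1$.

The function $\Phi$ is positive on $(0,\infty)$, behaves like $a/2$ at $0$, and tends to $1$ at infinity. Thus $\Phi(a)\ge c\min\{a,1\}$. Also $\delta a\le c_1\min\{a,1\}$. For small $c_1$ we conclude that $\mathcal L_k(x_k-x_j)\ge c\delta$, which is (14). ∎

**Lemma 4.3** For each $N\ge2$ there are a problem in $\mathcal P$ and an exact orbit with margin $c\gamma_N$ in both blocks. The initial state and a saddle point have norms at most $C$.

*Proof.* *Step 1: margin in one block.* Start from Lemma 4.2, and write $4\gamma$ for the right side of (14). Put $H_i(p)=\langle n_i,p-p_i^\circ\rangle+2\gamma$. Add to the function of that block the term

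$$c_2\gamma\sum_{i=1}^Nr^{2(i-N)}\max\{H_i(p),0\},$$

where $c_2$ is a small constant. Let $p_k$ be the new iterates of this block from the same initial state, and let $t_k$ be the subgradient contributed by the added term.

The difference between the new and old orbits is a causal trajectory with $u=\mu x$, $v=\nu y$ and errors of norm $\|t_k\|$. It satisfies $J_n\ge0$. By Lemma 2.2, its size at time $k$ is at most $C\sum_{j\le k}\|t_j\|$.

We show by induction that this size is at most $\gamma$ for $k\le N$. Suppose this is true for all $j<k$. Then $H_i(p_j)\le-\gamma$ for $i>j$, so $\|t_j\|\le Cc_2\gamma r^{2(j-N)}$ for $j<k$. In any case, $\|t_k\|\le Cc_2\gamma$. The size at time $k$ is therefore at most $Cc_2\gamma$, which is at most $\gamma$ for small $c_2$.

It follows that $H_i(p_i)\ge\gamma$ and $H_i(p_j)\le-\gamma$ for $j<i$. The summand with $i=\max\{j,k\}$ contributes at least $c_2\gamma^2r^{2(i-N)}$ to the Bregman distance between $p_j$ and $p_k$, in either order. All other contributions are nonnegative. This block therefore has margin $\sqrt{c_2}\,\gamma$.

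*Step 2: margin in the other block.* Add one real coordinate to each block, coupled by $\sqrt s$. In these coordinates prescribe

$$x_k'=c_3\gamma r^{k-N},\qquad z_k'=\frac{1-\rho}{r-\rho}x_k',\qquad y_k'=\beta x_k'.$$

Equations (2) without errors require

$$u_k'=-\Big(\frac{r-1}{r-\rho}+\frac{\sqrt s\,\beta}r\Big)x_k',\qquad v_k'=\big(\sqrt s-\beta(1-r^{-1})\big)x_k'.$$

Suppose Step 1 treated the primal block. Choose $\beta=\sqrt s/(\nu+2-r^{-1})$, so that $v_k'=(\nu+1)y_k'$, and add $\frac{\nu+1}2y'^2$ to $g$. For small $c_3$, Lemma 4.1 extends $f$ with the data $(q_k,q_k^*)=(x_k',u_k'-\mu x_k')$ and keeps a margin of order $\gamma$. The dual Bregman distances are at least $\frac12(y_j'-y_k')^2$, so the dual margin is also of order $\gamma$.

Suppose instead that Step 1 treated the dual block. Choose $\beta$ so that $u_k'=(\mu+1)x_k'$, add $\frac{\mu+1}2x'^2$ to $f$, and extend $g$ with the data $(y_k',v_k'-\nu y_k')$. The same estimates apply.

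Finally, restrict both functions to balls of radius $C$ containing the first $N$ iterates. This preserves those iterates and their margins. A saddle point now exists in the product of the balls, by the minimax theorem. ∎

*Proof of Theorem 3.1(b).* Take the problem of Lemma 4.3 and the numbers $\lambda,F,G$ of (5). Add a copy of $\mathbb C=\mathbb R^2$ to each block, coupled by $\sqrt s$. With a small constant $c_4$, put

$$\xi_k=c_4\varepsilon\lambda^k,\qquad\zeta_k=\frac{1-\rho}{\lambda-\rho}\xi_k,\qquad\eta_k=\frac{\sqrt s\,\xi_k}{G+1-\lambda^{-1}}.$$

By (5), the sequences $(x,z,y,u,v)=(\xi,\zeta,\eta,F\xi,G\eta)$ solve (2) without errors.

To start this mode from the zero state, redefine $\zeta_1=\eta_0=0$ and $\xi_1=\zeta_2/(1-\rho)$, keeping $\eta_1$ and the relations $u_1=F\xi_1$, $v_1=G\eta_1$. This creates an error only at the first step, of norm at most $Cc_4\varepsilon\le\varepsilon$.

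Extend $f$ and $g$ by Lemma 4.1, with the data

$$(\xi_k,(F-\mu)\xi_k)\qquad\text{and}\qquad(\eta_k,(G-\nu)\eta_k).$$

For small $c_4$, the size condition holds because $\varepsilon\le\gamma_Nr^{-N}$. The inner products $\langle q_k^*,q_k\rangle$ vanish because $F-\mu$ and $G-\nu$ are imaginary.

By the second claim of Lemma 4.1, the old saddle point and the entire old exact orbit persist, with zero new coordinates. By the first claim, appending the mode to the old orbit gives an inexact orbit up to time $N$, which we continue without errors. The distance between the states at time $N$ is at least $|\eta_N|\ge cr^N\varepsilon$.

When $\mu=0$, we modify the data at step $N$ before extending the functions, so that the deviation persists. At that step use $F+1$ in place of $F$. This replaces $\xi_N$ by $\xi_N'=\frac{1+F}{2+F}\xi_N$. Recompute $\eta_N$ from $(1+G)\eta_N=\eta_{N-1}+\sqrt s\,\xi_N'$.

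Also add one real primal coordinate in the kernel of $K$. Its iterate and subgradient are zero before time $N$, and equal $|\xi_N'|$ and $-|\xi_N'|$ at time $N$. Equations (2) still hold, and

$$\langle q_N^*,q_N\rangle=|\xi_N'|^2-|\xi_N'|^2=0.$$

Lemma 4.1 therefore applies as before.

The extended $f$ is nonincreasing in the added real coordinate, so all its subgradients have a nonpositive component there. By (2), this coordinate of $\tilde z_k$ never decreases. From $\tilde z_{N+1}$ on, it is at least $(1-\rho)|\xi_N'|\ge cr^N\varepsilon$, whereas it is always zero on the exact orbit.

When $\nu=0<\mu$, use $G+1$ at step $N$, so that $\eta_N'=\frac{1+G}{2+G}\eta_N$. Add an uncoupled real dual coordinate, with iterate $|\eta_N'|$ and subgradient $-|\eta_N'|$ at time $N$ and zeros before. The same argument shows that this coordinate of $\tilde y_k$ is at least $|\eta_N'|$ for all $k\ge N$.

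Finally, replacing $f,g$ by $t^2f(\cdot/t)$, $t^2g(\cdot/t)$ preserves $\mathcal P$ and multiplies orbits and errors by $t$. A constant $t\le1$ brings the initial state within distance $1$ of the saddle point. ∎

The iterates in these examples are bounded by $C$. Their single error therefore passes the tests of Algorithm 1 with $\epsilon_1,\varsigma_1$ of order $\varepsilon$. Unless $\mu=\nu=0$, each block has dimension at most five. When $\mu=\nu=0$, the dimension is $O(\sqrt N)$.

## 5. Conclusion

For fixed parameters in the standard range, inequality (13) separates the problem classes on which Ia-GRPDA follows the exact algorithm to within $O(E)$ from those on which it can amplify errors geometrically. Beyond this threshold, we found the exact amplification factor and the exact order of the worst-case deviation for every pair of strong convexity moduli. The examples depend on the error level, and we make no claim that typical imaging problems behave this way. Larger parameter ranges and linesearch versions are not covered.
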